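\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\ab}{\boldsymbol{\alpha}}
\newcommand{\Vhat}{\widehat{V}}

\title{A Short Proof of Convergence for Clustered Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Fiscko, Kar, and Sinopoli
that Clustered Value Iteration (CVI) converges. Subtracting two consecutive
updates cancels the rewards and leaves one linear inequality between
increments. This inequality shows that the iterates increase, and the fact
that they increase bounds them. No auxiliary lemma, case distinction, or
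second recursion is needed. The argument also covers hybrid CVI/VI, and
extends to arbitrary initial values and rewards of either sign. Finally, the
limit is shown to be optimal for separable systems with local dynamics and a
local initial policy, and an example shows that separable rewards alone are
not enough.
\end{abstract}

\section{Introduction}

A planner who steers a robot team, a market, or a communication network often
has to choose many signals at once. The number of joint choices grows
exponentially with the number of signals, so even one step of dynamic
programming can be too expensive. A common remedy is to revise one signal at
a time. Each step then depends on the choices left by earlier steps, and
convergence no longer follows from iterating a single contraction.

\subsection{Transition-Independent MDPs}
In a transition-independent Markov decision process (TI-MDP), the transition
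kernel is a product with one factor per agent. In the decentralized model of
Becker et al.\ \cite{becker}, each factor is local to its agent. The model of
Fiscko, Kar, and Sinopoli \cite{fks}, used here, lets each factor depend on
the whole current state. Product structure of this kind need not pass to the
value function \cite{kp}.

\subsection{Cluster-Based Control Policies}
In \cite{fks}, the agents are divided into clusters and a central planner
sends one signal to each cluster. Their algorithm, Clustered Value Iteration
(CVI), modifies value iteration (VI) by maximizing over the signal of a single
cluster at each step. Their main theorem \cite[Theorem~1]{fks} states that the
resulting values converge. Essentially the same iteration was studied earlier
by Bertsekas \cite{bertsekas} as agent-by-agent VI. Tian, Young, and Sutton
\cite{davi} study a related method, which maximizes over sampled actions
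together with the best action found so far.

\subsection{Our Contributions}
\textbf{Our aim is to obtain the convergence of CVI from a single inequality
between its increments.} Theorem~\ref{main} is \cite[Theorem~1]{fks} with the
same hypotheses and conclusion. Its proof consists of three displayed
inequalities and quotes only the convergence of bounded monotone real
sequences.

Section~\ref{problem} fixes the model. Section~\ref{cvi} gives the proof and
its consequences. Section~\ref{separable} treats optimality on separable
systems, and Section~\ref{examples} shows why two further statements of
\cite{fks} have to be modified. The proof of the main theorem is complete at
the end of Section~\ref{convergence}.

\subsection{Comparison to Other Convergence Proofs}
The proof in \cite{fks} has three parts. Its Lemma~2 bounds the iterates by
unrolling a recursion into a geometric series. Its Lemma~3 quotes the
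monotonicity of the policy operators. An induction, split according to whether
the maximizing signal changes, then shows that the iterates increase. The
analysis in \cite{davi} also has separate monotonicity and boundedness lemmas,
the second credited to Williams and Baird \cite{wb}. The closest argument is
that of \cite[Proposition~3.1]{bertsekas}, which has no case split. It carries
an operator inequality through a full sweep of the agents and leaves
boundedness implicit. It also applies to nonlinear monotone contractions,
which we do not consider.

We keep the two ideas common to these proofs: the previous action is still
available, and a bounded increasing sequence converges. The simplification is
that one subtraction replaces the operator argument, and that boundedness is
read off from monotonicity instead of being proved independently. Both devices
are classical in other settings. For standard VI, the increment inequality
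underlies the error bounds of MacQueen \cite{macqueen} and Porteus
\cite{porteus}, and our bound is the usual maximum principle for discounted
problems. Since the earlier proofs are already elementary, the gain is a
shorter argument with fewer parts, not a new method.

\section{Problem Statement}\label{problem}

Consider an MDP with finite state space $\X$, transition kernel $p$, reward
$r$, and discount factor $\gamma\in(0,1)$. A state $x=(x_1,\dots,x_N)$ lists
the states of $N$ agents. The agents are divided into $C$ clusters, and $c(n)$
is the cluster of agent $n$. An action is a vector
$\ab=(\alpha_1,\dots,\alpha_C)$ in the finite set
$\A=\A_1\times\dots\times\A_C$. We write $(\ab_{-c},a)$ for $\ab$ with its
$c$th entry replaced by $a$. The assumptions below are those of \cite{fks}.

\begin{assumption}\label{as1}
The dynamics are Markovian and time-homogeneous, with
$p(x'|x,\ab)=\prod_{n}p(x_n'|x,\alpha_{c(n)})$.
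\end{assumption}

\begin{assumption}\label{as2}
Rewards are deterministic, and $0\le r(x,\ab)\le R$ for some finite $R$.
\end{assumption}

A policy is a map $\Pi=(\pi_1,\dots,\pi_C):\X\to\A$. Its expected discounted
reward is $V^\Pi\in\R^{|\X|}$, and $V^*$ is the optimal value. Inequalities
between vectors are entrywise, and $\|\cdot\|$ is the maximum norm.

\begin{definition}
The \emph{one-step value} of action $\ab$ in state $x$, given
$V\in\R^{|\X|}$, is
\[
Q_V(x,\ab)=r(x,\ab)+\gamma\sum_{x'\in\X}p(x'|x,\ab)V(x').
\]
\end{definition}

\section{Solving for a Clustered Control Policy}\label{cvi}

\subsection{Algorithm Statement}
Let $c_k$ be the cluster that is optimized at iteration $k$.

\begin{assumption}\label{as3}
The sequence $c_0,c_1,\dots$ repeats a fixed permutation of $\{1,\dots,C\}$.
\end{assumption}

\noindent\textbf{Algorithm 1: Clustered Value Iteration \cite{fks}.}
Start from $V_0=0$ and any policy $\Pi^0$. For $k=0,1,\dots$ and each
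$x\in\X$:
\begin{enumerate}
\item Let $\Pi^{k+1}(x)$ maximize $Q_{V_k}(x,\cdot)$ among the actions
$(\Pi^k_{-c_k}(x),a)$ with $a\in\A_{c_k}$.
\item Set $V_{k+1}(x)=Q_{V_k}(x,\Pi^{k+1}(x))$.
\end{enumerate}
Ties may be broken in any way. An implementation stops once
$\|V_{k+1}-V_k\|\le\epsilon$. Convergence refers to the infinite sequence
generated without this test.

\subsection{Convergence}\label{convergence}

\begin{theorem}\label{main}
\textbf{Convergence of CVI.} Under Assumptions \ref{as1}--\ref{as3}, the
iterates $V_k$ of Algorithm~1 converge to some $\Vhat\in\R^{|\X|}$.
\end{theorem}

\begin{proof}
Let $r_k$ and $P_k$ be the reward vector and transition matrix of $\Pi^k$.
Since $\Pi^k(x)$ is one of the candidates for $\Pi^{k+1}(x)$,
\begin{equation}\label{step}
V_{k+1}=r_{k+1}+\gamma P_{k+1}V_k\ \ge\ r_k+\gamma P_kV_k
\qquad(k\ge0).
\end{equation}
Subtracting $V_k=r_k+\gamma P_kV_{k-1}$ gives
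\begin{equation}\label{increment}
V_{k+1}-V_k\ \ge\ \gamma P_k(V_k-V_{k-1})\qquad(k\ge1).
\end{equation}
The first increment is $V_1-V_0=r_1\ge0$ and each $P_k$ has nonnegative
entries, so every increment is nonnegative. Thus $0\le V_k\le V_{k+1}$, and
the equality in \eqref{step} yields
\begin{equation}\label{bound}
\|V_k\|\le\|V_{k+1}\|\le R+\gamma\|V_k\|.
\end{equation}
Each sequence $V_k(x)$ is therefore nondecreasing and at most $R/(1-\gamma)$,
so it converges.
\end{proof}

\begin{remark}\label{only}
The algorithm enters only through $V_0=0$ and \eqref{step}. The product form
of the kernel and the order of the clusters play no role. The proof applies
unchanged whenever each maximization is over a set that contains the current
action.
\end{remark}

\subsection{Error Analysis}
Put $\Tb_\Pi V(x)=Q_V(x,\Pi(x))$ and $\Tb V(x)=\max_{\ab\in\A}Q_V(x,\ab)$. To
identify the limit, we use the standard facts that $V^\Pi$ is the unique fixed
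point of $\Tb_\Pi$ and $V^*$ is the unique fixed point of $\Tb$
\cite[Chapter~6]{puterman}.

In \cite{fks}, a convergence rate is attributed to a contraction lemma, which
fails as stated (Section~\ref{examples}). An eventual geometric rate does
hold. The argument is the final step of \cite[Proposition~3.1]{bertsekas}. The
hypothesis made there, that distinct policies have distinct values, is not
needed for the following conclusion.

\begin{theorem}\label{rate}
\textbf{Limit and Eventual Rate.} In the setting of Theorem~\ref{main}, there
is $K\ge1$ such that, for all $k\ge K$,
\[
V^{\Pi^k}=\Vhat\qquad\text{and}\qquad
\|V_k-\Vhat\|\le\gamma\|V_{k-1}-\Vhat\|.
\]
\end{theorem}

\begin{proof}
There are finitely many policies, so from some index $K\ge1$ onward only
policies that occur infinitely often appear. Let $\Pi$ be one of them. Passing
to the limit in $V_j=\Tb_\Pi V_{j-1}$ along the indices with $\Pi^j=\Pi$ gives
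$\Vhat=\Tb_\Pi\Vhat$, so $\Vhat=V^\Pi$. For $k\ge K$, subtraction now gives
$V_k-\Vhat=\gamma P_k(V_{k-1}-\Vhat)$.
\end{proof}

\subsection{Hybrid Approach}
Hybrid CVI/VI \cite[Algorithm~2]{fks} starts from $V_0=0$ and alternates two
phases. The first runs CVI from the current value and policy to a tolerance
$\epsilon>0$. The second updates both by one maximization over all of $\A$.
Its optimality \cite[Theorem~4]{fks} follows from the same proof.

\begin{theorem}\label{hybrid}
\textbf{Optimality of Hybrid CVI/VI.} Under Assumptions
\ref{as1}--\ref{as3}, if the phases alternate indefinitely, the values
converge to $V^*$.
\end{theorem}

\begin{proof}
Number all updates of both kinds consecutively. They satisfy \eqref{step}, so
the values converge to some $\Vhat$ by Remark~\ref{only}. The increments tend
to zero, so every CVI phase ends. Hence $V_{k+1}=\Tb V_k$ for infinitely many
$k$. In the limit $\Vhat=\Tb\Vhat$, so $\Vhat=V^*$.
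\end{proof}

\subsection{Extensions \& Variants}
Bertsekas \cite[Section~3]{bertsekas} handles general initial values by
comparison with a run shifted by a constant. Inequality \eqref{increment}
gives this extension directly.

\begin{theorem}\label{general}
\textbf{Arbitrary Initialization.} Let $|r|\le R$ and let $V_0\in\R^{|\X|}$ be
arbitrary. If the values $V_k$ and policies $\Pi^k$ satisfy \eqref{step}, then
$V_k$ converges.
\end{theorem}

\begin{proof}
Let $D=\|V_1-V_0\|$. As each $P_k$ is stochastic, \eqref{increment} gives
$V_{k+1}-V_k\ge-\gamma^kD\mathbf{1}$. Writing $M_k=\max_xV_k(x)$, we get
\[
M_k-D\le M_{k+1}\le R+\gamma M_k,
\]
so $M_k\le(R+D)/(1-\gamma)$. The sequence
$V_k-\frac{\gamma^kD}{1-\gamma}\mathbf{1}$ is thus nondecreasing and bounded
above. It converges, and $V_k$ has the same limit.
\end{proof}

\section{Separable Systems}\label{separable}

Let $x_{[c]}$ list the states of the agents in cluster $c$.

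\begin{definition}
The system is \emph{separable} if $r(x,\ab)=\sum_c\rho_c(x_{[c]},\alpha_c)$.
Its dynamics are \emph{local} if
$p(x'|x,\ab)=\prod_cp_c(x'_{[c]}|x_{[c]},\alpha_c)$. A policy is \emph{local}
if each $\pi_c(x)$ depends only on $x_{[c]}$.
\end{definition}

Theorem~5 of \cite{fks} asserts that $\Vhat=V^*$ for every separable system.
Section~\ref{examples} gives a counterexample, so we prove the assertion under
additional locality hypotheses. The first half of the proof adapts the known
additivity of VI on products of MDPs; see, for example, \cite[Lemma~2]{talebi}.

\begin{theorem}\label{optimal}
\textbf{Optimality under Local Dynamics.} In the setting of
Theorem~\ref{main}, suppose that the system is separable, that its dynamics
and $\Pi^0$ are local, and that ties are broken by a fixed ordering of each
$\A_c$. Then $\Vhat=V^*$.
\end{theorem}

\begin{proof}
Call $V$ additive if $V(x)=\sum_cv_c(x_{[c]})$. For such $V$,
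\begin{equation}\label{split}
Q_V(x,\ab)=\sum_c\Big[\rho_c(x_{[c]},\alpha_c)
+\gamma\sum_yp_c(y|x_{[c]},\alpha_c)v_c(y)\Big].
\end{equation}
Suppose $V_k$ is additive and $\Pi^k$ is local, as is true for $k=0$. The new
signal for cluster $c_k$ is the first maximizer of the $c_k$th bracket in
\eqref{split}. Hence $\Pi^{k+1}$ is local and $V_{k+1}$ is additive. By
induction, this holds at every iteration.

Choose $\Pi$ with $\Pi^k=\Pi$ for infinitely many $k\ge C$, and fix a cluster
$c$. For each such $k$, the component $\pi_c$ was last selected at an
iteration $j$ with $k-C\le j<k$. By \eqref{split}, that selection is optimal
whatever the other signals are:
\[
Q_{V_j}\big(x,(\ab_{-c},\pi_c(x))\big)\ge Q_{V_j}(x,\ab)
\qquad\text{for all }x\in\X,\ \ab\in\A.
\]
Letting $k\to\infty$ gives the same inequality with $\Vhat$ in place of $V_j$.
Applying it for $c=1,\dots,C$ in turn shows that
$Q_{\Vhat}(x,\Pi(x))\ge Q_{\Vhat}(x,\ab)$ for all $x$ and $\ab$. Together with
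Theorem~\ref{rate}, this gives $\Tb\Vhat=\Tb_\Pi\Vhat=\Vhat$, so $\Vhat=V^*$.
\end{proof}

\section{Examples}\label{examples}

Both examples use three agents with states in $\{0,1\}$, clusters $\{1\}$ and
$\{2,3\}$, signals in $\{0,1\}$, and $\gamma=1/2$. The transitions are
deterministic, and
\[
x'=(\alpha_1,\ \alpha_2,\ x_1x_2),\qquad
r(x,\ab)=(1-\alpha_1)+(1-\alpha_2+16x_3).
\]
This system is separable and satisfies Assumptions \ref{as1} and \ref{as2}.
Its dynamics are not local, because agent~3 reacts to agent~1.

\subsection{A Suboptimal Limit}
Start from $\Pi^0\equiv(0,0)$, with either cluster order. Suppose that
$\Pi^k\equiv(0,0)$ and $V_k(x)=b_k+u_kx_3+w_kx_1x_2$, as is true for $k=0$.
Then
\[
Q_{V_k}(x,\ab)=2-\alpha_1-\alpha_2+16x_3
+\tfrac12\big(b_k+u_kx_1x_2+w_k\alpha_1\alpha_2\big).
\]
With one signal held at $0$, the unique best choice of the other is $0$. So
the policy is unchanged, and $V_{k+1}$ has the same form with
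$b_{k+1}=2+b_k/2$. It follows that $\Vhat(0,0,0)=4$.

Playing $(1,1)$ forever from $(0,0,0)$ earns $16$ at every time $t\ge2$. Hence
$V^*(0,0,0)\ge8>\Vhat(0,0,0)$, and \cite[Theorem~5]{fks} needs an additional
hypothesis.

\subsection{Failure of a Common Contraction Bound}
Write $\Tb^c_\Pi V(x)=\max_{a\in\A_c}Q_V(x,(\Pi_{-c}(x),a))$. Lemma~4 of
\cite{fks} asserts that
$\|\Tb^{c}_{\Pi}V-\Tb^{c'}_{\Pi'}V'\|\le\gamma\|V-V'\|$, even when the policies
differ. Take $V=V'=0$, $c=c'=1$, $\Pi\equiv(0,0)$, and $\Pi'\equiv(1,1)$. At
the state $(0,0,0)$ the two operators return $2$ and $1$, while the right side
is $0$. The proof of \cite[Theorem~1]{fks} does not use this lemma and is
unaffected.

\section{Conclusion}
The convergence of CVI follows from the increment inequality
\eqref{increment}, which holds because each update may keep the previous
action. The same inequality covers other update schedules, hybrid CVI/VI, and
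arbitrary initial values. Optimality of the limit is a separate matter. It
holds for separable systems under the locality hypotheses of
Theorem~\ref{optimal}, and it can fail when one cluster reacts to another.
Future work could determine how much coupling between clusters is compatible
with optimality.

\end{document}
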